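\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,natbib}

\newcommand{\ALC}{\ensuremath{\mathcal{ALC}}}
\newcommand{\ALCO}{\ensuremath{\mathcal{ALCO}}}
\newcommand{\ALCu}{\ensuremath{\mathcal{ALC}_u}}
\newcommand{\ALCOu}{\ensuremath{\mathcal{ALCO}_u}}
\newcommand{\ALCil}{\ensuremath{\mathcal{ALC}\iota_L}}
\newcommand{\ALCig}{\ensuremath{\mathcal{ALC}\iota_G}}
\newcommand{\ALCix}{\ensuremath{\mathcal{ALC}\iota_X}}
\newcommand{\ALCiu}{\ensuremath{\mathcal{ALC}^\iota_u}}
\newcommand{\ALCOiu}{\ensuremath{\mathcal{ALCO}^\iota_u}}
\newcommand{\GF}{\ensuremath{\mathrm{GF}}}
\newcommand{\FOtwo}{\ensuremath{\mathrm{FO}^2}}
\newcommand{\I}{\mathcal I}
\newcommand{\J}{\mathcal J}
\newcommand{\K}{\mathcal K}
\newcommand{\Lan}{\mathcal L}
\newcommand{\names}{\mathit{Names}}
\newcommand{\Ch}{\mathit{Ch}}
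\newcommand{\tp}{\mathit{tp}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{Lindstr\"om Theorems for Description Logics with Definite Descriptions:\\
Names, Compactness, and the Universal Role}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A definite description picks out an object by a property that nothing else has.
The description logic \ALC{} has been extended with local and with global
descriptions, and bisimulations have been proposed for both extensions. We ask
whether such logics are maximal in the sense of Lindstr\"om, that is, whether
no stronger compact logic is invariant under the same bisimulations. Logics are
closed under Boolean operations, each formula depends on finitely many symbols,
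and compactness refers to sets of any size.

We prove that modal logic with the global modality, the guarded fragment, and
the two-variable fragment are maximal. For the first two, this removes the
Tarski union property from theorems of Otto and Piro and settles cases left open
by van Benthem, ten Cate, and V\"a\"an\"anen. For the global modality we also
show that compactness for countable sets is not enough. We then prove that the
logics \ALCil{} and \ALCig{} of local and global descriptions are maximal among
logics closed under relativisation, the former with respect to a corrected
bisimulation. In contrast, descriptions together with the universal role are not
maximal. The logic \ALCOiu{} and modal logic with the difference modality have
proper compact extensions that are closed under relativisation and invariant
under their bisimulations.
\end{abstract}

\section{Introduction}

A definite description (DD) such as ``the planet that hosts life'' refers to an
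object through a condition which it alone meets. The logical analysis of DDs
goes back to \citet{Russell}. In knowledge representation they are used in place
of opaque identifiers \citep{BTW}, and they have been added to description
logics (DLs) \citep{AMOW} and to modal logics \citep{WZ,Walega}.

\citet{SWZ} distinguish two ways of adding DDs to \ALC{}. A \emph{local} DD,
such as
\[
\{\iota(\mathsf{planet}\sqcap\exists\mathsf{hosts}.\mathsf{life})\},
\]
holds only of the object described. A \emph{global} DD, such as
\[
\iota(\mathsf{planet}\sqcap\exists\mathsf{hosts}.\mathsf{life}).\mathsf{rocky},
\]
makes a statement about that object. They compare the resulting logics \ALCil{}
and \ALCig{} using bisimulations that preserve \emph{names}, that is, concepts
with exactly one instance. The earlier logic \ALCOiu{} of \citet{AMOW} also has
nominals and the universal role, and its bisimulations are total relations that
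count up to one.

A bisimulation shows what a logic cannot say. It does not show that the logic
says everything it could. Statements of the latter kind are modelled on the
characterisation of first-order logic by \citet{Lindstrom}. After a first modal
version by \citet{deRijke95}, \citet{vB} proved that \ALC{} has no proper
extension which is compact, bisimulation invariant, and closed under
relativisation. His proof shows that every formula looks only a bounded distance
from the point of evaluation. This fails for DDs, since uniqueness depends on
the whole domain.

The same obstacle arises for the universal role (the global modality) and for
the guarded fragment \GF{}. \citet{vBtCV} treated graded modal logic and a
binary version of \GF{}, and left these two cases open. \citet{OP} characterised
both under an additional hypothesis, the Tarski union property, which lets them
build saturated models as unions of chains. \citet{Enqvist} extended the modal
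result to further frame classes, again under an additional preservation
hypothesis. To our knowledge, it has remained open whether compactness and
invariance suffice, and the question has not been studied for DDs.

We answer both questions. Compactness refers to sets of any size unless stated
otherwise, and Definition~\ref{def:logic} lists our standing assumptions on
logics. The results are as follows.

\begin{itemize}
\item Compactness and invariance alone characterise \ALCu{}, \ALCOu{}, \GF{},
and the two-variable fragment \FOtwo{} (Section~\ref{sec:u}). Neither the Tarski
union property nor relativisation is needed. For \ALCu{}, the theorem becomes
false if compactness is assumed only for countable sets.

\item Compactness, invariance, and relativisation characterise \ALCil{} and
\ALCig{} (Section~\ref{sec:dd}). For \ALCil{} we first correct the published
bisimulation, which does not preserve nested DDs (Section~\ref{sec:prelim}).

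\item The same three conditions do \emph{not} characterise \ALCOiu{}, nor its
fragment without nominals, which is modal logic with the difference modality
(Section~\ref{sec:fail}). We give an explicit constructor that can be added
without losing any of them.
\end{itemize}

Thus DDs and the universal role each give a maximal logic, but their combination
does not. In the presence of the universal role, maximality also separates
identifiers from descriptions: it holds for \ALCOu{} and fails for \ALCOiu{}.

\section{Description Logics with Definite Descriptions}\label{sec:prelim}

\paragraph{Syntax}
A \emph{vocabulary} is a set, of any cardinality, of concept names, role names,
and, only for logics with nominals, individual names. \ALC{} concepts are built
from concept names using $\neg C$, $C\sqcap D$, and $\exists r.C$. We use
$\top,\bot,\sqcup,\to,\leftrightarrow$, and $\forall r.C$ as abbreviations. The
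logic \ALCil{} adds $\{\iota C\}$ and \ALCig{} adds $\iota C.D$. Elsewhere, the
letter $\mathcal O$ indicates nominals $\{a\}$, the subscript $u$ indicates
$\exists u.C$, and the superscript $\iota$ indicates $\{\iota C\}$.

\paragraph{Semantics}
Interpretations $\I=(\Delta^\I,\cdot^\I)$ are as usual, and every individual
name denotes. We have $\{a\}^\I=\{a^\I\}$ and $u^\I=\Delta^\I\times\Delta^\I$.
The set $\{\iota C\}^\I$ is $C^\I$ if $|C^\I|=1$, and is empty otherwise. The
set $(\iota C.D)^\I$ is $\Delta^\I$ if $|C^\I|=1$ and $C^\I\subseteq D^\I$, and
is empty otherwise. We write $\Lan\le\Lan'$ if each concept of $\Lan$ has an
equivalent in $\Lan'$. Since $\{\iota C\}$ is equivalent to
$C\sqcap\iota C.\top$, we have $\ALCil\le\ALCig$.

The difference modality $\mathsf D C$, ``some other element satisfies $C$''
\citep{deRijke92}, is equivalent to $\exists u.C\sqcap\neg\{\iota C\}$.
Conversely, $\exists u.C$ is $C\sqcup\mathsf DC$ and $\{\iota C\}$ is
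$C\sqcap\neg\mathsf DC$. So \ALCiu{} is a notational variant of modal logic with
$\mathsf D$.

\paragraph{Bisimulations}
Fix a finite vocabulary $\tau$. A \emph{name} of $\I$ is an \ALC{} concept over
$\tau$ with exactly one instance in $\I$, and that instance is \emph{named}. The
set of names of $\I$ is $\names(\I)$. A \emph{bisimulation} is a relation that
respects concept names and nominals and satisfies the usual forth and back
conditions for role names. It is \emph{total} if it covers both domains.

\begin{definition}\label{def:bis}
Let $Z$ be a bisimulation between $\I$ and $\J$ that contains $(d,e)$. Then
$(\I,d)$ and $(\J,e)$ are related by
\begin{itemize}
\item $\sim_u$ if $Z$ is total;
\item $\sim^\iota_u$ if $Z$ is total and, for all $(x,y)\in Z$, $x$ has a
$Z$-partner other than $y$ iff $y$ has a $Z$-partner other than $x$;
\item $\sim_G$ if $\names(\I)=\names(\J)$;
\item $\sim_L$ if $\names(\I)=\names(\J)$, or no named element is reachable, in
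zero or more steps, from either $d$ or $e$.
\end{itemize}
\end{definition}

The logics \ALCu{} and \ALCOu{} are invariant under $\sim_u$, and \ALCiu{} and
\ALCOiu{} under $\sim_u^\iota$ \citep{AMOW}. The relation $\sim_G$ is that of
\citet{SWZ}. Their local bisimulation requires only that the elements in the
domain of $Z$ and those in its range have the same set of names. This is too
weak for nested DDs.

\begin{example}
Let all roles be empty. Let $\I$ consist of an element $d$ labelled $A$ and one
element labelled $B$. Let $\J$ consist of an element $e$ labelled $A$ and two
elements labelled $B$. Then $\{(d,e)\}$ is a bisimulation, and the same \ALC{}
concepts name $d$ and $e$. However, $\{\iota(A\sqcup\{\iota B\})\}$ holds at $e$
and not at $d$.
\end{example}

The relation $\sim_L$ repairs this. The proof by \citet{SWZ} that
$\ALCig\not\le\ALCil$ is unaffected, since its two pointed interpretations are
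related by $\sim_L$.

\begin{proposition}\label{prop:bis}
Let $X\in\{L,G\}$. Then $(\I,d)\sim_X(\J,e)$ iff $(\I,d)$ and $(\J,e)$ are
bisimilar and satisfy the same \ALCix{} concepts.
\end{proposition}

\begin{proof}
In a fixed interpretation, DDs can be removed from the inside out. Replace
$\{\iota C\}$ by $C$ if $C$ is a name, and replace $\iota C.D$ by $\top$ if $C$
and $C\sqcap D$ are names. Replace all other DDs by $\bot$. If
$\names(\I)=\names(\J)$, this gives the same \ALC{} concept for $\I$ and $\J$,
and invariance follows. The procedure also shows that only named elements
satisfy local DDs. So if no named element is reachable from $d$ or $e$, we may
replace all outermost local DDs by $\bot$, and invariance follows again.

For the converse, $C$ is a name iff $\iota C.\top$ holds, which settles $X=G$.
For $X=L$, suppose that $\exists r_1\cdots\exists r_n.\{\iota N\}$ holds at $d$
or $e$, and hence at both. The instance of $N$ satisfies
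$E=\{\iota C\}\sqcup\neg\{\iota(N\sqcup\{\iota C\})\}$ iff $C$ is a name. Since
$d$ and $e$ agree on $\exists r_1\cdots\exists r_n.(N\sqcap E)$, we get
$\names(\I)=\names(\J)$.
\end{proof}

A \emph{projection} is a surjective function $\pi\colon\I'\to\I$ whose graph is
a bisimulation. It satisfies $C^{\I'}=\pi^{-1}(C^\I)$ for all \ALCOu{} concepts
$C$. Consequently:
\begin{equation}\label{eq:proj}
\text{if every named element of $\I$ has only one preimage, then }
\names(\I')=\names(\I).
\end{equation}

\paragraph{Abstract logics}
We write $\I|P$ for the restriction of $\I$ to $P^\I$.

\begin{definition}\label{def:logic}
A \emph{logic} $\Lan$ has a set of concepts over each vocabulary, and is closed
under $\neg$ and $\sqcap$. Each concept $\varphi$ has a finite vocabulary
$\tau$ and is available over every larger one. It is true or false at each
pointed interpretation, depending only on the $\tau$-reduct. The logic is
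\begin{itemize}
\item \emph{compact} if every finitely satisfiable set of concepts is
satisfiable, and \emph{countably compact} if this holds for countable sets;
\item \emph{invariant} under one of the relations above if each $\varphi$ agrees
on pointed interpretations whose $\tau$-reducts are so related;
\item \emph{closed under relativisation} if for each $\varphi$ and each concept
name $P\notin\tau$ there is a concept $\varphi^P$ which holds at $(\I,d)$ iff
$\varphi$ holds at $(\I|P,d)$, whenever $P^\I$ contains $d$ and all $a^\I$ with
$a\in\tau$.
\end{itemize}
\end{definition}

Our positive results all end with the following standard step.

\begin{lemma}\label{lem:def}
Let $\Lan_0\le\Lan$, where $\Lan$ is compact, and let $\varphi\in\Lan$ have
vocabulary $\tau$. If $\varphi$ agrees on any two pointed interpretations that
satisfy the same $\Lan_0$ concepts over $\tau$, then $\varphi$ is equivalent to
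such a concept.
\end{lemma}

\begin{proof}
The $\Lan_0$ concepts over $\tau$ that are true at a model of $\varphi$ entail
$\varphi$, so some finite conjunction of them does. Every model of $\varphi$
satisfies one of these conjunctions. By compactness, finitely many suffice.
\end{proof}

\section{Maximality with the Universal Role}\label{sec:u}

An application of compactness realises types over the old elements, but it also
creates new elements. This is why \citet{OP} iterate and take a union. We
instead write down a single theory \emph{all} of whose models are saturated. It
says that each element has, for each type, a designated successor that
approximates the type as well as any successor does. Skolem functions of this
kind are familiar from classical model theory \citep[cf.][Ch.~VI]{Shelah}. We
show that they can be simulated in much weaker languages.

Fix a finite vocabulary $\tau$ and an \ALCO{} concept $B$. For a sequence
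$t=(C_0,C_1,\dots)$ of \ALCO{} concepts over $\tau$, let
$t_n=C_0\sqcap\dots\sqcap C_n$. For each such $t$ and each role name
$r\in\tau$, take a fresh concept name $A_{r,t}$. Let $\Ch(B)$ be the set of all
concepts
\[
\exists r.(B\sqcap t_n)\;\to\;
\bigl(\exists r.A_{r,t}\sqcap\forall r.(A_{r,t}\to B\sqcap t_n)\bigr).
\]
In the absence of individual names these are \ALC{} concepts.

Suppose that $B^\I$ contains no $a^\I$. The interpretation $\I^B$ gives each
element private copies of its successors in $B$. Its domain consists of
$\Delta^\I$ and all triples $(y,r,z)$ with $(y,z)\in r^\I$ and $z\in B^\I$. Let
$\pi$ fix $\Delta^\I$ and send $(y,r,z)$ to $z$. Concept names are pulled back
along $\pi$, and individual names keep their values. We put $(v,w)$ in $r$ iff
$(\pi v,\pi w)\in r^\I$ and either $w\in\Delta^\I$ or $w=(\pi v,r,\pi w)$. Then
$\pi$ is a projection, and only elements of $B^\I$ can have several preimages.

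\begin{lemma}\label{lem:choice}
\begin{enumerate}
\item Every finite subset of $\Ch(B)$ holds everywhere in some expansion of
$\I^B$.
\item Suppose that $\Ch(B)$ holds everywhere in $\J$. If $y$ satisfies
$\exists r.(B\sqcap t_n)$ for all $n$, then a single $r$-successor of $y$
satisfies $B$ and all $t_n$.
\end{enumerate}
\end{lemma}

\begin{proof}
For Statement~1, let $m$ bound the indices $n$ in the subset, and fix $r$ and
$t$. For each $y\in\Delta^\I$ satisfying $\exists r.(B\sqcap t_0)$, take the
largest $n\le m$ such that $y$ satisfies $\exists r.(B\sqcap t_n)$. Choose a
witness $z$ and put $(y,r,z)$ in $A_{r,t}$. For each $v$ with $\pi v=y$, this is
the only $r$-successor of $v$ in $A_{r,t}$, so the required concepts hold at
$v$. At all other elements their premises are false. For Statement~2, take any
$r$-successor of $y$ in $A_{r,t}$.
\end{proof}

\begin{theorem}\label{thm:u}
Let $\Lan_0$ be \ALCu{} or \ALCOu{}. If $\Lan\ge\Lan_0$ is compact and invariant
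under $\sim_u$, then $\Lan\le\Lan_0$.
\end{theorem}

\begin{proof}
Let $\varphi\in\Lan$ have vocabulary $\tau$. Call an interpretation
\emph{saturated} if every set of \ALCO{} concepts over $\tau$ that is finitely
satisfiable in the domain, or among the $r$-successors of an element, is
satisfiable there. We claim that every $(\I,d)$ agrees with some saturated
$(\I',d')$ on $\varphi$ and on all $\Lan_0$ concepts over $\tau$.

Let $B=\bigsqcap_{a\in\tau}\neg\{a\}$, and let $\Gamma$ consist of:
\begin{itemize}
\item whichever of $\varphi$ and $\neg\varphi$ holds at $(\I,d)$, and all
$\Lan_0$ concepts over $\tau$ that hold there;
\item $\forall u.D$ for all $D\in\Ch(B)$;
\item $\exists u.E_t\sqcap\forall u.(E_t\to t_n)$ for all $n$ and all $t$ such
that every $t_m^\I$ is non-empty, where $E_t$ is fresh.
\end{itemize}
We have $(\I^B,d)\sim_u(\I,d)$. So each finite subset of $\Gamma$ holds in an
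expansion of $(\I^B,d)$: use Lemma~\ref{lem:choice}, and interpret $E_t$ as
$t_m$ for a large $m$. Let $(\I',d')$ satisfy $\Gamma$. The first and third
items give saturation for the domain. A set that is finitely satisfiable among
the $r$-successors of $y$ extends to a maximal such set. If the latter contains
some $\{a\}$, then $a^{\I'}$ is an $r$-successor of $y$ satisfying it. Otherwise
it contains $B$, and Lemma~\ref{lem:choice} applies to any enumeration of it.
This proves the claim.

Now let $(\I,d)$ and $(\J,e)$ satisfy the same $\Lan_0$ concepts over $\tau$. By
the claim we may assume that both are saturated. Then agreement on \ALCO{}
concepts is a total bisimulation, by the usual Hennessy--Milner argument
\citep[Sec.~2.5]{BdRV}. So the two agree on $\varphi$, and Lemma~\ref{lem:def}
applies.
\end{proof}

For \GF{} \citep{AvBN} and \FOtwo{} no copies are needed, because a choice can
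be recorded in a new relation. In the next theorem, Definition~\ref{def:logic}
and Lemma~\ref{lem:def} are read for sentences over relational vocabularies.

\begin{theorem}\label{thm:gf}
Let $\Lan$ be a compact logic of sentences.
\begin{enumerate}
\item If $\Lan\ge\GF$ is invariant under guarded bisimulation, then
$\Lan\le\GF$.
\item If $\Lan\ge\FOtwo$ is invariant under equivalence in the infinite
two-pebble game, then $\Lan\le\FOtwo$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\varphi\in\Lan$ have vocabulary $\tau$. Consider an atom
$\alpha(\bar x,\bar y)$ over $\tau$, possibly an equality, where $\bar x$ may be
empty. Let $t$ be a sequence of \GF{} formulas over $\tau$ with free variables
among $\bar x\bar y$, and let $t_n$ be the conjunction of its first $n+1$
members. For each such choice take a fresh relation symbol $F$ and the guarded
sentences
\[
\forall\bar x\bar y\,\bigl(\alpha\to\exists\bar y\,F\bar x\bar y\bigr),
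\qquad
\forall\bar x\bar y\,\bigl(F\bar x\bar y\to
\alpha\wedge(\exists\bar y(\alpha\wedge t_n)\to t_n)\bigr)\quad(n\ge0).
\]
Every structure expands to satisfy those with $n\le m$. Indeed, for each
$\bar a$ satisfying $\exists\bar y\,\alpha$, put in $F$ one tuple $\bar a\bar b$
that satisfies $\alpha$ and as many of $t_0,\dots,t_m$ as possible. By
compactness, every structure agrees on $\varphi$ and on all \GF{} sentences over
$\tau$ with a model of all these sentences. In such a model,
\begin{equation}\label{eq:gsat}
\text{if $\bar a$ satisfies every $\exists\bar y(\alpha\wedge t_n)$, then some
$\bar a\bar b$ satisfies $\alpha$ and every $t_n$.}
\end{equation}

Take two such models with the same \GF{} theory over $\tau$, and consider the
bijections between guarded sets that preserve \GF{} formulas over $\tau$. Let
$f$ be one of them, or the empty map, and let $Y$ be a guarded set not contained
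in its domain. List $Y$ as $\bar a\bar b$, where $\bar a$ lists the part in the
domain of $f$. Let $\alpha$ be its guard, and let $t$ enumerate its \GF{} type.
Then $f(\bar a)$ satisfies every $\exists\bar y(\alpha\wedge t_n)$. So
\eqref{eq:gsat} gives a bijection of the same kind that has domain $Y$ and
agrees with $f$ on $\bar a$. If $Y$ is contained in the domain of $f$, we
restrict $f$. The back condition is symmetric. Hence the models are guarded
bisimilar and agree on $\varphi$, and Lemma~\ref{lem:def} applies.

For \FOtwo{}, let $\bar x$ be $x$ or empty, let $\bar y$ be $y$, let $\alpha$ be
$y=y$, and let $t$ range over sequences of \FOtwo{} formulas. The sentences
above are then in \FOtwo{}. By \eqref{eq:gsat}, Duplicator can keep the
\FOtwo{} types of the pebbled tuples equal forever.
\end{proof}

These proofs use compactness for sets of size $2^{\aleph_0}$, whereas van
Benthem's proof for \ALC{} needs only countable sets. For the universal role,
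uncountable sets cannot be avoided.

\begin{theorem}\label{thm:countable}
Some logic strictly more expressive than \ALCu{} is countably compact, closed
under relativisation, and invariant under $\sim_u$.
\end{theorem}

The proof is in the appendix. For each countable theory it builds a model in
which the relevant definable graphs are pairwise non-bisimilar, and not
bisimilar to those used for other theories. A new constructor can then be given
the required value on each graph.

\section{Maximality with Local and Global Descriptions}\label{sec:dd}

The proof of Theorem~\ref{thm:u} does not apply to DDs, because copying a named
element destroys its names. Nominals protect only finitely many elements from
being copied, but DDs may protect infinitely many. We therefore saturate one
level at a time, starting from a depth supplied by relativisation.

\begin{theorem}\label{thm:dd}
Let $X\in\{L,G\}$. If $\Lan\ge\ALCix$ is compact, closed under relativisation,
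and invariant under $\sim_X$, then $\Lan\le\ALCix$.
\end{theorem}

In both cases $\Lan\ge\ALCil$ and $\Lan$ is invariant under $\sim_G$, and the
lemmas below use nothing else about $X$. Fix $\varphi\in\Lan$ with vocabulary
$\tau$. In this section, names and the letter $C$ refer to \ALC{} concepts over
$\tau$. Elements are \emph{equivalent} if they satisfy the same such concepts.
Let $O$, $P$, and $B$ be fresh concept names.

\begin{definition}
Suppose that $\names(\I)=\names(\J)$. We write $(\I,x)\approx_0(\J,y)$ if $x$
and $y$ are equivalent. We write $(\I,x)\approx_{k+1}(\J,y)$ if, in addition,
for each $r\in\tau$, every $r$-successor of either element is
$\approx_k$-related to an $r$-successor of the other.

A pointed interpretation $(\I,d)$ is a \emph{$k$-pair} if
\begin{description}
\item[Depth] every element reachable from $d$ in at most $k$ steps is in $P^\I$;
\item[Types] every element of $P^\I$ satisfies the same concepts $C$ in $\I$ and
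in $\I|P$;
\item[Names] $\names(\I)=\names(\I|P)$.
\end{description}
\end{definition}

Clearly $\approx_{k+1}$ implies $\approx_k$. In a $k$-pair, $\I$ and $\I|P$ have
the same named elements, so all of them are in $P^\I$.

For a concept $D$, let $[D]=O\sqcap D\sqcap\{\iota(O\sqcup\neg D)\}$. This is
the device by which \citet{SWZ} internalise a TBox. If $[D]$ holds at $d$, then
$D$ holds everywhere, and the converse is true when $O^\I=\{d\}$. Let $\Pi_k$
consist of the \ALCil{} concepts
\[
\forall r_1\cdots\forall r_j.P\quad(j\le k),\qquad
[P\to(C\leftrightarrow C^P)],\qquad
[\{\iota C\}\leftrightarrow\{\iota(P\sqcap C)\}],
\]
where $C^P$ is the usual relativisation of $C$. Every model of $\Pi_k$ is a
$k$-pair, and every $k$-pair $(\I,d)$ satisfies $\Pi_k$ once we set
$O^\I=\{d\}$. We consider two statements:
\begin{description}
\item[$(R_k)$] every $k$-pair satisfies $\varphi\leftrightarrow\varphi^P$;
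\item[$(I_k)$] $\varphi$ is invariant under $\approx_k$.
\end{description}
The first lemma adapts the finite depth argument of \citet{vB}.

\begin{lemma}\label{lem:start}
$(R_k)$ holds for some $k$.
\end{lemma}

\begin{proof}
If $(\I,d)$ satisfies $\bigcup_k\Pi_k$, then the identity on the elements
reachable from $d$ shows that $(\I,d)\sim_G(\I|P,d)$. So $\bigcup_k\Pi_k$
entails $\varphi\leftrightarrow\varphi^P$. By compactness, some $\Pi_k$ does.
\end{proof}

\begin{lemma}\label{lem:amalgam}
$(R_k)$ implies $(I_k)$.
\end{lemma}

\begin{proof}
Let $(\I,d)\approx_k(\J,e)$, with disjoint domains. The instances of a name $N$
in $\I$ and in $\J$ are equivalent, since each satisfies $C$ iff $N\sqcap C$ is
a name. So each named element is equivalent to exactly one element on the other
side, which is also named.

We build an interpretation $\K$. Its elements are the unnamed elements of $\I$,
the unnamed elements of $\J$, and all \emph{couples}
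$(x,y)\in\Delta^\I\times\Delta^\J$ of equivalent elements. The \emph{rank} of a
couple is the largest $j\le k$ with $(\I,x)\approx_j(\J,y)$. For $z$ in $\I$ or
$\J$, let $\hat z$ be $z$ if $z$ is unnamed, and the unique couple containing
$z$ otherwise. Concept names are inherited. The $r$-successors are:
\begin{itemize}
\item for an unnamed $z$, all $\hat{z}'$ where $z'$ is an $r$-successor of $z$;
\item for $(x,y)$ of rank $0$, all $\hat{z}'$ where $z'$ is an $r$-successor of
$x$ or of $y$;
\item for $(x,y)$ of rank $j>0$, all couples $(x',y')$ of rank at least $j-1$
with $(x,x')\in r^\I$ and $(y,y')\in r^\J$.
\end{itemize}
By induction on concepts, each element of $\K$ is equivalent to the element or
elements from which it comes. Hence a name of $\I$ and $\J$ has exactly one
instance in $\K$. Conversely, a name of $\K$ has at most one instance in each of
$\I$ and $\J$, and has an instance in one of them. So it is a name of one, and
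thus of both. Therefore $\names(\K)=\names(\I)$.

Let $P^\K$ consist of the couples and the unnamed elements of $\I$. We check
that the map $\K|P\to\I$ given by $(x,y)\mapsto x$ and $x\mapsto x$ is a
projection. The only case that is not immediate is an $r$-edge from $(x,y)$ of
rank $0$ to $\hat y'=(x',y')$, where $y'$ is an $r$-successor of $y$ with a name
$N$. Here $y$ satisfies $\exists r.N$, so $x$ does too, and
$(x,x')\in r^\I$ as required. By \eqref{eq:proj},
$(\K|P,(d,e))\sim_G(\I,d)$.

This gives \textbf{Types} and \textbf{Names} for $(\K,(d,e))$. Since $(d,e)$ has
rank $k$, a path of length $j\le k$ from it ends in a couple of rank at least
$k-j$, which gives \textbf{Depth}. By $(R_k)$, $\varphi$ has the same value at
$(\K,(d,e))$ as at $(\I,d)$. The same argument applies to $(\J,e)$.
\end{proof}

The next lemma lowers the depth. It applies compactness twice: first to obtain
successors that may be copied, and then to choose among the copies.

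\begin{lemma}\label{lem:down}
$(I_{k+1})$ implies $(R_k)$.
\end{lemma}

\begin{proof}
Suppose that a $k$-pair $(\I,d)$ satisfies
$\delta=\neg(\varphi\leftrightarrow\varphi^P)$. Let $\Gamma$ consist of $\Pi_k$,
$\delta$, $[B\to P]$, and all concepts
\begin{equation}\label{eq:approx}
[\,P\sqcap\exists r.(\neg P\sqcap C)\to\exists r.(B\sqcap C)\,].
\end{equation}

\emph{Step 1: $\Gamma$ has a model in which no element of $B$ is named.}
We show that $\Gamma$ together with all $[B\to\neg\{\iota C\}]$ is finitely
satisfiable. Given finitely many concepts of the latter form, let $N$ be the
disjunction of those $C$ among them that are names of $\I$. Interpret $B$ as
$P\sqcap\neg N$ and $O$ as $\{d\}$. It remains to check \eqref{eq:approx}. Let
$y\in P^\I$ have an $r$-successor outside $P^\I$ that satisfies $C$. That
successor is unnamed, so $y$ satisfies $\exists r.(C\sqcap\neg N)$. By
\textbf{Types}, $y$ has a witness for this in $P^\I$, and the witness is in $B$.
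By compactness we obtain the required model $(\I_1,d_1)$.

\emph{Step 2: $\Gamma$ has a model in which $\Ch(B)$ holds everywhere.}
The projection $\I_1^B\to\I_1$ restricts to a projection $\I_1^B|P\to\I_1|P$.
Only unnamed elements are copied, so both projections preserve the set of names,
by \eqref{eq:proj}. Thus $(\I_1^B,d_1)$ is a $k$-pair, and it satisfies $\delta$
by invariance under $\sim_G$. With $O=\{d_1\}$ it satisfies all of $\Gamma$. By
Lemma~\ref{lem:choice}, $\Gamma\cup\{[D]\mid D\in\Ch(B)\}$ is finitely
satisfiable. Let $(\I_2,d_2)$ be a model.

Let $y\in P^{\I_2}$ have an $r$-successor $z\notin P^{\I_2}$, and let $t$
enumerate the concepts $C$ true at $z$. By \eqref{eq:approx} and
Lemma~\ref{lem:choice}, $y$ has an $r$-successor in $P^{\I_2}$ that is
equivalent to $z$. Hence $(\I_2,y)\approx_1(\I_2|P,y)$ for all
$y\in P^{\I_2}$. By \textbf{Depth} and induction on $j\le k$, we get
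$(\I_2,y)\approx_{j+1}(\I_2|P,y)$ for all $y$ reachable from $d_2$ in at most
$k-j$ steps. In particular $(\I_2,d_2)\approx_{k+1}(\I_2|P,d_2)$. Since $\delta$
holds at $(\I_2,d_2)$, this refutes $(I_{k+1})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dd}]
The three lemmas give $(R_k)$, $(I_k)$, $(R_{k-1})$, and so on down to $(I_0)$.
Thus $\varphi$ agrees on pointed interpretations that satisfy the same \ALCig{}
concepts over $\tau$. For $X=G$, Lemma~\ref{lem:def} finishes the proof.

For $X=L$, let $(\I,d)$ and $(\J,e)$ satisfy the same \ALCil{} concepts over
$\tau$. All concepts of \ALCig{} are first-order definable, so passing to
$\omega$-saturated elementary extensions changes neither these concepts nor, by
$(I_0)$, the value of $\varphi$. The extensions are bisimilar, and hence related
by $\sim_L$ by Proposition~\ref{prop:bis}. So they agree on $\varphi$, and
Lemma~\ref{lem:def} applies.
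\end{proof}

\section{Failure of Maximality for the Combination}\label{sec:fail}

With both DDs and the universal role, named elements cannot be copied and there
is no depth from which to descend. We show that the theorem itself then fails.

\begin{theorem}\label{thm:fail}
Let $\Lan_0$ be \ALCiu{} or \ALCOiu{}. Some logic strictly more expressive than
$\Lan_0$ is compact, closed under relativisation, and invariant under
$\sim_u^\iota$.
\end{theorem}

\subsubsection*{The constructor}

A directed graph is a \emph{ladder} if it has distinct vertices
$c_0,c_1,\dots$, its \emph{rungs}, such that the successors of $c_n$ are exactly
$c_0,\dots,c_{n-1}$, and every other vertex has all rungs among its successors.
The other vertices are called \emph{upper}. Edges between upper vertices are
arbitrary.

An upper vertex has \emph{height} $\infty$ if an infinite path of upper vertices
starts from it. Otherwise its height is the least ordinal greater than the
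heights of all its upper successors. The \emph{spectrum} of a ladder is the set
of ordinals $\alpha$ such that some upper vertex of height $\infty$ has an upper
successor of height $\alpha$. It depends only on the subgraph of upper vertices.

Let $\langle\cdot,\cdot\rangle$ be G\"odel's pairing function on ordinals.
\emph{Row $\alpha$} of a ladder is the set of $\beta$ such that
$\langle\alpha,\beta\rangle$ is in its spectrum. A ladder is \emph{accepting} if
row $0$ is non-empty and equal to some other row.

\begin{definition}
The logic $\Lan_\Theta$ extends $\Lan_0$ with concepts $\Theta_rC$, where $r$ is
a role name and $C$ is any $\Lan_\Theta$ concept. The set $(\Theta_rC)^\I$ is
$\Delta^\I$ if the graph induced by $r^\I$ on $C^\I$ is an accepting ladder, and
is empty otherwise.
\end{definition}

For given $r$ and $C$, define
\begin{align*}
\nu_n&=C\sqcap\bigsqcap_{m<n}\exists r.\nu_m\sqcap
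\forall r.\Bigl(C\to\bigsqcup_{m<n}\nu_m\Bigr),\\
\lambda_n&=\exists u.\{\iota\nu_n\}\sqcap
\forall u.\bigl(C\to\nu_0\sqcup\dots\sqcup\nu_n\sqcup\exists r.\nu_n\bigr).
\end{align*}
The graph on $C^\I$ is a ladder iff all $\lambda_n$ hold, and then $\nu_n$
defines $c_n$. These concepts have the same nesting depth of $\Theta$ as $C$.
All inductions below are first on this depth and then on the structure of
concepts.

\begin{lemma}\label{lem:theta}
$\Lan_\Theta$ is closed under relativisation, invariant under $\sim_u^\iota$,
and strictly more expressive than $\Lan_0$.
\end{lemma}

\begin{proof}
Extend the usual relativisation by $\{\iota C\}^P=\{\iota(P\sqcap C^P)\}$ and
$(\Theta_rC)^P=\Theta_r(P\sqcap C^P)$. For invariance, the only new case is
$\Theta_rC$. By induction, a relation $Z$ witnessing $\sim^\iota_u$ preserves
$C$ and all $\nu_n$ and $\lambda_n$. So if one of the two graphs is a ladder
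then both are, and $Z$ restricts to a total bisimulation between their upper
parts. This preserves heights, and hence the spectrum.

A ladder with spectrum $\{\langle0,0\rangle,\langle1,0\rangle\}$ satisfies
$\Theta_r\top$, but no finite interpretation does. The logic $\Lan_0$ has the
finite model property, because it translates into \FOtwo{} \citep{Mortimer}.
\end{proof}

\subsubsection*{Compactness}

Fix an arbitrary vocabulary. A \emph{type} is a maximal finitely satisfiable set
of $\Lan_\Theta$ concepts over it. A type contains every consequence of each of
its finite subsets. Every finitely satisfiable set extends to a type $p_0$, and
we must construct a model of $p_0$.

Let $S$ be the set of types that contain the same concepts $\exists u.D$ as
$p_0$. They also contain the same concepts $\Theta_rC$. Write $p\to_rq$ if
$\exists r.D\in p$ for all $D\in q$. As in any canonical model, each
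$\exists u.D\in p_0$ has a witness $q\in S$ with $D\in q$. Likewise, each
$\exists r.D\in p\in S$ has such a witness with $p\to_rq$. Call $p\in S$
\emph{singular} if it contains some $\{\iota D\}$. It is then the only member of
$S$ containing $D$, because $\forall u.(D\to E)\in p$ for all $E\in p$.

An \emph{instance} is a pair $i=(r,C)$ whose concepts $\lambda_n$ all belong to
$p_0$. Its \emph{rung type} $c^i_n$ is the unique member of $S$ containing
$\nu_n$. We have $c^i_n\to_rc^i_m$ iff $m<n$. Let $U_i$ be the set of members of
$S$ that contain $C$ and are not rung types of $i$. Fix a non-principal
ultrafilter on $\mathbb N$, and let $q_i$ be the corresponding \emph{limit} of
the rung types: $D\in q_i$ iff $\{n\mid D\in c^i_n\}$ is in the ultrafilter.

The next lemma shows that an element of type $q_i$ is always allowed to have
upper successors, and is never required to have any.

\begin{lemma}\label{lem:limit}
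Let $i=(r,C)$ be an instance.
\begin{enumerate}
\item The type $q_i$ belongs to $U_i$ and is not singular.
\item If $p\in U_i$, then $p\to_rq_i$ and $p\to_rc^i_n$ for all $n$.
\item If $\exists r.D\in q_i$, then $q_i\to_rp$ for some $p\in S\setminus U_i$
with $D\in p$.
\end{enumerate}
\end{lemma}

\begin{proof}
Clearly $q_i\in S$ and $C\in q_i$. Each member of $q_i$ belongs to infinitely
many rung types, so $q_i$ contains no $\nu_n$ and no $\{\iota D\}$. This proves
Statement~1. For Statement~2, $\lambda_n$ gives $\exists r.\nu_n\in p$, whose
only possible witness is $c^i_n$. Each member of $q_i$ belongs to some $c^i_n$,
so $p\to_rq_i$.

For Statement~3, if $\exists r.(D\sqcap\neg C)\in q_i$, take a witness for it.
Otherwise $\exists r.(D\sqcap C)$ belongs to $q_i$, and so to some $c^i_n$. By
the definition of $\nu_n$, its witness there is some $c^i_m$. Then
$D\in c^i_m$, and $q_i\to_rc^i_m$ by Statement~2.
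\end{proof}

Instances with the same role and the same upper types will have the same
spectrum. We need $p_0$ to respect this.

\begin{lemma}\label{lem:cong}
If $i=(r,C)$ and $j=(r,C')$ are instances with $U_i=U_j$, then
$\Theta_rC\in p_0$ iff $\Theta_rC'\in p_0$.
\end{lemma}

\begin{proof}
Only finitely many rung types of $i$ omit $C'$, since otherwise a limit of them
would be in $U_i\setminus U_j$. Those that contain $C'$ are not in $U_j=U_i$, so
they are rung types of $j$. By symmetry, the two sets of rung types differ in
finitely many members. Both are ordered by $\to_r$. Choosing a common rung type
$c^i_m=c^j_{m'}$ above all the exceptions, we get
$\{c^i_n\mid n\ge m\}=\{c^j_n\mid n\ge m'\}$.

Write $\nu_n'$ and $\lambda_n'$ for the concepts associated with $j$, and let
\[
H=C\sqcap\bigsqcap_{n<m}\neg\nu_n,\qquad H'=C'\sqcap\bigsqcap_{n<m'}\neg\nu'_n.
\]
These belong to the same members of $S$, so
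$\forall u.(H\leftrightarrow H')\in p_0$. Consider any interpretation $\I$ that
satisfies this concept, $\Theta_rC$, and $\lambda'_0,\dots,\lambda'_{m'-1}$. The
graph on $C^\I$ is an accepting ladder, and $H^\I$ consists of its upper
vertices and its rungs $c_m,c_{m+1},\dots$. The graph on $(C')^\I$ consists of
$H^\I$ and $m'$ initial rungs, each of which is a successor of every element of
$H^\I$. So it is a ladder with the same upper part, and $\Theta_rC'$ holds.
Thus, if $\Theta_rC\in p_0$, then $\Theta_rC'$ follows from finitely many
members of $p_0$. The converse is symmetric.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fail}]
By Lemma~\ref{lem:theta}, it remains to build a model of $p_0$. Assign distinct
ordinals $\#p$ to the types $p\in S$. For each role name $r$, consider the sets
$U_i$ for the instances $i=(r,C)$ with $\Theta_rC\in p_0$, and list them as
$Y^r_\alpha$, for $0<\alpha<\gamma_r$. For $p\in S$ put
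\[
\Omega^r_p=\{\langle0,\#p\rangle\}\cup
\{\langle\alpha,\#q\rangle\mid 0<\alpha<\gamma_r,\ q\in Y^r_\alpha\}.
\]
Let $\mu$ be an ordinal greater than all members of all these sets.

The interpretation $\I$ has \emph{base elements} and \emph{tower elements}, each
with a type. The base elements are the members $p$ of $S$, together with a
second element of type $p$ for each non-singular $p$. The tower elements are the
pairs $(i,\alpha)$, of type $q_i$, where $i$ is an instance and $\alpha<\mu$.
Concept names are read off the types, and $a^\I$ is the singular type containing
$\{a\}$. The $r$-successors are:
\begin{itemize}
\item for a base element of type $p$, all $q\in S$ with $p\to_rq$, and all
$(i,\alpha)$ such that $i$ has role $r$, $p\in U_i$, and $\alpha\in\Omega^r_p$;
\item for $(i,\alpha)$ where $i$ has role $r$, all $q\in S\setminus U_i$ with
$q_i\to_rq$, and all $(i,\beta)$ with $\beta<\alpha$;
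\item for $(i,\alpha)$ where $i$ has another role, all $q\in S$ with
$q_i\to_rq$.
\end{itemize}

We show by induction that an element satisfies a concept iff its type $p$
contains it. Atoms, Boolean operations, and $\exists u$ are immediate. The case
of $\exists r$ follows from Lemma~\ref{lem:limit}, which shows that every edge
respects $\to_r$ and that every required witness is present.

If $\{\iota D\}\in p$, then $p$ is the only type containing $D$ and only one
element has type $p$. Suppose that $D\in p$ but $\{\iota D\}\notin p$. If $p$ is
not singular, then two elements have type $p$. If $p$ contains some
$\{\iota E\}$, then it contains $\exists u.(D\sqcap\neg E)$, so another type
contains $D$. In both cases $D$ has at least two instances. This settles local
DDs.

Finally, consider $\Theta_rC$, and let $j=(r,C)$. If $j$ is not an instance,
then some $\lambda_n$ is absent from $p_0$ and, by induction, false in $\I$. So
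$\Theta_rC$ is absent from all types in $S$ and is false in $\I$. Otherwise, by
induction, the graph on $C^\I$ is a ladder whose upper vertices are the elements
with types in $U_j$. We compute their heights.

A base element with type in $U_j$ has the base element $q_j$ as a successor, and
$q_j$ has a loop. So its height is $\infty$. Now let $i$ be an instance with
$q_i\in U_j$. All elements $(i,\alpha)$ have the same $r$-successors among the
base elements. If one of these is in $U_j$, then all $(i,\alpha)$ and all their
upper successors have height $\infty$. This is always so when the role of $i$ is
not $r$. If none is in $U_j$, then each $(i,\alpha)$ has height $\alpha$. This
is always so when $i=j$.

Hence every edge from height $\infty$ to an ordinal height $\alpha$ leads from a
base element of some type $p\in U_j$ to some $(i,\alpha)$, and then
$\alpha\in\Omega^r_p$. Taking $i=j$ shows that all such $\alpha$ occur. So the
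spectrum is $\bigcup_{p\in U_j}\Omega^r_p$. Row $0$ codes the non-empty set
$U_j$, row $\alpha$ codes $Y^r_\alpha$ for $0<\alpha<\gamma_r$, and all other
rows are empty. The ladder is therefore accepting iff $U_j$ is one of the sets
$Y^r_\alpha$. By Lemma~\ref{lem:cong}, this holds iff $\Theta_rC\in p_0$. This
completes the induction, and the element $p_0$ satisfies all concepts in $p_0$.
\end{proof}

\section{Conclusions}

Compactness for arbitrary sets and bisimulation invariance characterise
\ALCu{}, \ALCOu{}, \GF{}, and \FOtwo{}. Together with relativisation, they
characterise \ALCig{} and, for the corrected bisimulation, \ALCil{}. They do not
characterise DDs combined with the universal role. There, infinitely many named
elements leave room for structure that a total bisimulation preserves but no
theory can prescribe.

Two questions remain open. We do not know whether relativisation can be dropped
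from Theorem~\ref{thm:dd}. We have also shown that countable compactness is
insufficient only for \ALCu{}, and have not settled this for \GF{}, \FOtwo{},
\ALCil{}, or \ALCig{}.

\appendix
\section*{Proof Details}
\subsection*{Proof of Theorem~\ref{thm:countable}}

We use the following theorem of \citet{Mycielski}. Let $X$ be a Polish space
with an atomless Borel probability measure, and let $R\subseteq X^2$ be null.
Then $X$ has a subset of size $2^{\aleph_0}$ in which no two distinct points are
related by $R$.

\paragraph{Wild graphs}
Graphs now carry two unary predicates, so each vertex has one of four labels.
Write $y\equiv_ny'$ if $y$ and $y'$ satisfy the same \ALC{} concepts of depth at
most $n$, and let $\equiv_{-1}$ relate all vertices. A non-empty graph is
\emph{wild} if every vertex $x$ has a successor and, for every successor $y$ of
$x$ and every $n\ge0$, some successor $y'$ of $x$ satisfies $y\equiv_{n-1}y'$
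and $y\not\equiv_ny'$. Wild graphs are infinite. Each $\equiv_n$ has finitely
many classes, so wildness is expressed by a countable set of \ALCu{} concepts.

To see that wild graphs exist, let the \emph{refinements} of a label $l$ be the
pairs $(l,Y)$ where $Y$ is a set of at least two labels. Inductively, the
refinements of $(l,Y)$ are the pairs $(l,Y')$ where $Y'$ is obtained by choosing
at least two refinements of each member of $Y$. By induction, each of these
objects has at least three refinements. Take as vertices the sequences
$x=(x_0,x_1,\dots)$ where $x_0$ is a label and $x_{n+1}$ refines $x_n$. Give $x$
the label $x_0$. Let $y$ be a successor of $x$ if each $y_n$ belongs to the
second component of $x_{n+1}$. Every member of that component equals $y_n$ for
some successor $y$. By induction, $x\equiv_nx'$ iff $x_n=x'_n$, and so the graph
is wild.

\paragraph{The logic}
Add to \ALCu{} concepts $\Xi_r(C,D_1,D_2)$, allowing nesting. We call
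$i=(r,C,D_1,D_2)$ a \emph{view} and write $\Xi_i$ for its concept. The graph of
the view is induced by $r$ on $C$ and labelled by $D_1$ and $D_2$. The concept
$\Xi_i$ holds everywhere if this graph belongs to a class $\mathcal W$, and
nowhere otherwise. We will choose $\mathcal W$ to be a non-empty class of wild
graphs closed under total bisimulation. For any such choice, the logic is closed
under relativisation and invariant under $\sim_u$, as in Lemma~\ref{lem:theta}.
It is stronger than \ALCu{}, because it lacks the finite model property.

By renaming, it suffices to obtain compactness over one fixed vocabulary with
countably infinitely many concept names and role names. In the \emph{formal
reading}, each $\Xi_i$ is treated as a new concept name. Types now refer to this
reading. A type is \emph{admissible} if it contains the concepts saying that:
\begin{enumerate}
\item each $\Xi_i$ holds everywhere or nowhere;
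\item if $\Xi_i$ holds, then the graph of $i$ is wild;
\item $\Xi_i$ and $\Xi_j$ agree if $i$ and $j$ have the same role and define the
same vertices with the same labels.
\end{enumerate}
These concepts are valid for every choice of $\mathcal W$. So every finitely
satisfiable set extends to an admissible type. There are at most $2^{\aleph_0}$
admissible types. We list them in order type at most $2^{\aleph_0}$ and build
for each a countable model, in the formal reading, such that:
\begin{itemize}
\item[(a)] if two views have wild, totally bisimilar graphs in this model, then
they have the same role, vertices, and labels;
\item[(b)] no wild graph of a view in this model is totally bisimilar to the
graph of a view in an earlier model.
\end{itemize}

Given these models, let $\mathcal W$ be the closure under total bisimulation of
the graphs of those views $i$, in all the models, for which $\Xi_i$ is formally
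true. By (a), (b), and admissibility, a view whose concept is formally false has
its graph outside $\mathcal W$. By induction on nesting, the formal and actual
readings then agree in each model, which proves countable compactness. To see
that $\mathcal W$ is non-empty, take a wild graph labelled by $A_1$ and $A_2$,
and read each $\Xi_i$ as ``the graph of $i$ is wild''. This gives an admissible
type containing $\Xi_r(\top,A_1,A_2)$.

\paragraph{The models}
Fix an admissible $p_0$, and define $S$ and $\to_r$ as in
Section~\ref{sec:fail}. An enumeration of the concepts makes $S$ a closed
subspace of Cantor space. For $p\in S$, let $T(p)$ be the following tree with
root of type $p$. A node of type $p'$ has, for each $\exists r.D\in p'$, an
$r$-child whose type is the lexicographically least witness. This witness is a
Borel function of $p'$. Start from the disjoint union of $T(p_0)$ and, for each
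$\exists u.D\in p_0$, one tree $T(p)$ with $D\in p$. Every node satisfies its
type in the formal reading. This remains true if we add further trees $T(p)$ and
further edges that respect $\to_r$.

Let $i=(r,C,D_1,D_2)$ be a view. If $C\in p$, then $p$ determines, continuously,
the set $\tp_i(p)$ of \ALC{} concepts that a node of type $p$ satisfies inside
the graph of $i$. Call this set the node's \emph{$i$-type}. Whether the graph is
wild is determined by $p_0$; if it is, call $i$ wild. For wild $i$ and $C\in p$,
the set
\[
\{\tp_i(q)\mid q\in S,\ C\in q,\ p\to_rq\}
\]
is non-empty, compact, and has no isolated points. So it carries an atomless
probability measure. By taking lexicographically least preimages, we can draw a
random $q$ with $C\in q$ and $p\to_rq$ so that each value of $\tp_i(q)$ has
probability zero.

A \emph{task} is a wild view $i=(r,C,D_1,D_2)$ together with a concept $E$ such
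that $C\sqcap E$ belongs to some $p\in S$. There are countably many tasks. If
there are none, (a) and (b) are vacuous. For each task, fix such a $p$ and draw
two types $q$ and $q'$ as above, with all draws independent. Add a new copy of
$T(p)$ with root $x$, and attach copies of $T(q)$ and $T(q')$ to $x$ by
$r$-edges. Call $\tp_i(q)$ and $\tp_i(q')$ the \emph{marks} of the task.

The nodes outside this copy of $T(q)$ are countably many, and their types are
Borel functions of the other draws. By Fubini's theorem, almost surely none of
them has $j$-type $\tp_i(q)$ for any view $j$. The same holds for $q'$. Call an
outcome \emph{good} if this is so for all tasks. Almost every outcome is good.

Every good outcome satisfies (a). Indeed, suppose that the wild views $i$ and
$j$ have totally bisimilar graphs, and take any task $(i,E)$, with root $x$. A
partner of $x$ in the graph of $j$ has successors whose $j$-types are the two
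marks. One of these successors lies in the copy of $T(q)$ and the other in the
copy of $T(q')$. So the partner is $x$ itself, and $j$ has the same role as $i$.
Thus $x$ is a vertex of both graphs and has the same label in both. Now let $E$
say that an element is not a vertex for $j$, or has different labels for $i$ and
$j$. Then $(i,E)$ cannot be a task. Together with the symmetric argument, this
proves (a).

Finally, two independent outcomes are almost surely good and have disjoint sets
of marks. By Mycielski's theorem, there are $2^{\aleph_0}$ good outcomes with
pairwise disjoint sets of marks. There are fewer than $2^{\aleph_0}$ earlier
models, each countable, so their views realise fewer than $2^{\aleph_0}$ types
in total. We can therefore choose a good outcome none of whose marks is realised
in a view of an earlier model. Every wild view has a task, and so its graph
contains a vertex whose type is a mark. This proves (b). \qed

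\end{document}
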